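# Approximating Higher-Order Distances Between Matrices Using Short Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the storage needed for the pairwise Schatten-$p$ distances of $n$ matrices of arbitrary size. For every $1\le p<\infty$ and $\epsilon>0$, each matrix can be replaced by a label of $n^{o(1)}$ bits, so that any two labels determine the distance within a factor $3+\epsilon$. This includes the trace distance between quantum states. To our knowledge, earlier dimension-free bounds for $p\ne2$ were polynomial in $n$ at every fixed approximation factor.

The constant $3$ is the smallest one that works for all $p$. Moreover, for every $p\neq2$, a factor sufficiently close to $1$ requires $\Omega(n^2)$ bits in total. Matrix distances therefore have a threshold that vector distances do not have.

## 1 Introduction

Distance-based methods are often applied to data points that are matrices, for example covariance matrices, weighted graphs and quantum states. The matrix counterpart of the $l_p$ distance is the Schatten-$p$ distance. For $x,y\in\mathbb C^{D\times D}$, it is

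$$d(x,y)=\|x-y\|_{S_p}=\Big(\sum_{i=1}^D s_i(x-y)^p\Big)^{1/p},$$

where the $s_i$ are singular values. The case $p=1$ is the trace distance, $p=2$ is Euclidean, and diagonal matrices give the $l_p$ distance.

### 1.1 The Storage Burden

Consider $n$ matrices $x_1,\dots,x_n$ whose distances $d(u,v)=d(x_u,x_v)$ lie in $[1,\Phi]$. Storing the data takes $nD^2$ numbers, and storing the distances takes about $n^2$. We would prefer to keep a short *label* for each matrix.

A labeling has *distortion* $c$ if a fixed decoder, given only the labels of $u$ and $v$, returns a number between $d(u,v)$ and $c\,d(u,v)$. The labels may depend on the whole dataset. In informal statements we take $\Phi=n^{O(1)}$.

### 1.2 Random Projections for Vectors

For $l_2$, random projections give labels of polylogarithmic size at any distortion $c>1$ [10]. Indyk and Wagner [9] found the optimal total storage for $l_p$ with $1\le p\le2$.

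Li, Mahoney and She [11] extended random projections to even $p>2$. They expand $\sum_i(x_i-y_i)^p$ into marginal norms and inner products between powers of $x$ and $y$, and they project those powers. A recent preprint [14] gives nonlinear dimension reduction in $l_p$, $1<p<\infty$, to dimension $n^{o(1)}$ at any distortion $c>1$.

### 1.3 The Difficulty with Matrices

For Hermitian matrices, the expansion of [11] becomes

$$\operatorname{Tr}(x-y)^4=\operatorname{Tr}x^4+\operatorname{Tr}y^4-4\operatorname{Tr}x^3y-4\operatorname{Tr}xy^3+4\operatorname{Tr}x^2y^2+2\operatorname{Tr}xyxy. \tag{1}$$

The first five terms are margins and inner products. The last, *crossing* term has no such description with dimension-free norm bounds. We ask how much accuracy this term costs.

Known methods do not answer the question.

- Sketches chosen without seeing the data need size polynomial in $D$ at constant distortion, both for $p=1$ [1] and for $p>2$ [4]. See [19] for recent bounds on linear sketches.
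- Reducing $n$ points to a subspace of the trace class requires dimension polynomial in $n$ at every constant distortion [13].
- Data-dependent partitions are available for Schatten norms [2], but their guarantees lose a power of $n$ at each fixed distortion.
- Labels for general metrics take about $n^{O(1/c)}$ bits [18]. For $p=\infty$, which contains all finite metrics, $n^{\Omega(1/c)}$ bits are necessary [12, 18].

### 1.4 Our Results

Let

$$\kappa_p=\min\{3,\;5^{|1-2/p|}\}.$$

**Theorem 1** *Fix $1\le p<\infty$, $c>\kappa_p$ and $\beta>0$. Any $n$ matrices with Schatten-$p$ distances in $[1,\Phi]$ have a labeling of distortion $c$ with*

$$O_{p,c,\beta}\big(n^{\beta}\log\log(4\Phi)\big)$$

*bits per label, independently of $D$. Decoding takes time nearly linear in the label length.*

**Theorem 2** *Fix $1\le p<\infty$, and suppose that*

$$c<2^{|1/2-1/p|}\qquad\text{or}\qquad c<\frac{3\,m^{-2/p}}{1+2m^{-1/2}}\ \text{ for some integer } m\ge2 .$$

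*Then any data structure that reports all Schatten-$p$ distances of $n$ matrices with distortion $c$ needs $\Omega(n^2)$ bits in the worst case, even for $\Phi=O(1)$.*

With $m=\lceil p^2\rceil$, the second bound is $3-O((\log p)/p)$ as $p\to\infty$. Hence the constant $3$ in Theorem 1 cannot be lowered uniformly in $p$.

### 1.5 Our Proposed Approach

Join two points when their distance is at most $r$. Suppose first that this graph is a very good bipartite expander, and let $\bar x,\bar y$ be the means of its two sides. For $x$ and $y$ on opposite sides,

$$x-y=(x-\bar y)+(\bar x-y)-(\bar x-\bar y). \tag{2}$$

By convexity, each term typically has norm at most about $r$. Each term also depends on at most one of the two points. So margins alone certify that the distance is at most about $3r$.

In a general graph, we must use local averages, which vary from point to point. We reweight the graph so that these averages lie very close to subspaces of dimension $n^{o(1)}$. A crossing term that involves such averages can then be expanded into few inner products, and random projections apply. Finally, we show that these inner products contain enough information to reproduce (2).

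**Notation.** We write $\tau$ for the trace divided by the matrix size, and $\|z\|_p=\tau(|z|^p)^{1/p}$. A *contraction* is a matrix of operator norm at most $1$. Throughout, $n\ge16$ is an upper bound on the number of points.

## 2 Two Baseline Algorithms

Neither method in this section gives short labels by itself. We use them to simplify the problem.

### 2.1 Storing Distances to Hubs

The first method stores the distances from each point to a few others.

**Lemma 1 (Thorup and Zwick [18])** *For every metric on $n$ points and every integer $h\ge1$, there are sets $B(v)$ of size $O(hn^{1/h}\log n)$ such that every pair $u,v$ has a hub $w\in B(u)\cap B(v)$ with*

$$d(u,w)+d(w,v)\le(2h-1)\,d(u,v).$$

### 2.2 Two-Sided Random Projections

The second method replaces $x$ by $GxG^*$, where $G$ is a normal random matrix. If we first separate eigenvalues of very different sizes, this turns the unit ball into a set of contractions.

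**Lemma 2** *For every $p\ge1$ and $\eta>0$ there is $\lambda>0$ with the following property. Given finitely many Hermitian matrices $x_v$ with $\|x_v\|_{S_p}\le1$, there are Hermitian contractions $f(v)$ of a common size such that, for all $u,v$,*

$$\Big|\lambda^{-1}\|f(u)-f(v)\|_p-\|x_u-x_v\|_{S_p}\Big|\le\eta .$$

*Proof:* See Appendix A. □

The new matrices may be large. What matters is that $\lambda$ depends on neither $n$ nor $D$.

### 2.3 Reduction to One Threshold

Fix $p$, $c>\kappa_p$, $r>0$ and $\beta\in(0,1)$. For a family $f$ of Hermitian contractions, call $(u,v)$ *near* if $\|f(u)-f(v)\|_p\le r$, and *far* if $\|f(u)-f(v)\|_p\ge cr$.

**Lemma 3** *Any family of at most $n$ Hermitian contractions has labels of $O_{p,c,r,\beta}(n^{3\beta})$ bits from which a decoder accepts every near pair and no far pair. The decoder runs in nearly linear time.*

Section 3 proves this lemma.

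*Proof of Theorem 1:* Replacing $x$ by $2^{-1/p}\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$, we may assume the data are Hermitian. Choose $c_1>\kappa_p$ and $\epsilon\in(0,1)$ with $(1+\epsilon)\max\{c_1,1+2\epsilon\}\le c$. Apply Lemma 1 with $h=\lceil1/\beta\rceil$. For each point $w$ and each integer power $\rho$ of $1+\epsilon$, form the shell

$$S(w,\rho)=\{v:\ w\in B(v),\ \ \epsilon\rho/2\le d(v,w)\le2h\rho\}.$$

For given $v$ and $w$, only $O(1)$ shells contain $v$.

In each shell, apply Lemma 2 to the matrices $(x_v-x_w)/(2h\rho)$. Take $\eta$ so small that

$$c_2=\frac{c_1/(2h)-\eta}{1/(2h)+\eta}>\kappa_p .$$

Then apply Lemma 3 with ratio $c_2$ and $r=\lambda(1/(2h)+\eta)$. The resulting labels accept every pair in the shell with $d(u,v)\le\rho$, and no pair with $d(u,v)\ge c_1\rho$.

For each $w\in B(v)$, the label of $v$ holds the name of $w$, the distance $d(v,w)$ rounded up to a power of $1+\epsilon$ (or zero), and the shell labels with their scales. The decoder returns the smallest of the following numbers:

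- the sum of the two rounded distances, for each common hub;
- $c_1\rho$, for each common shell that accepts the pair.

Each of these is at least $d=d(u,v)$. For the upper bound, take the hub $w$ of Lemma 1. If $w$ is within $\epsilon d$ of $u$ or $v$, the first number is at most $(1+\epsilon)(1+2\epsilon)d$. Otherwise, choose $\rho$ with $d\le\rho<(1+\epsilon)d$. Both points lie in $S(w,\rho)$, that shell accepts, and $c_1\rho\le cd$.

The label length is $O\big(n^\beta\log n\,(n^{3\beta}+\log\log(4\Phi))\big)$. Since $\beta$ is arbitrary, the theorem follows. □

## 3 The Proposed Algorithm

### 3.1 Using Local Averages

An *instance* consists of a finite set $V$, Hermitian contractions $f(v)$ for $v\in V$, and a symmetric distribution $\pi$ on the near pairs whose marginal $\mu$ has full support. A *field* is a matrix-valued function on $V$.

We define two countable families of expressions, $\mathcal S\subset\mathcal A$. Each expression evaluates to a field in every instance. They are the smallest families satisfying two rules.

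1. The family $\mathcal A$ contains $1$, $f$ and $\mathcal S$, and is closed under products.
2. Let $t\ge0$, $x_0,\dots,x_t\in\mathcal A$ and $y_1,\dots,y_t\in\mathcal S$. Form the *word*
$$w(u,v)=x_0(u)\,y_1(v)\,x_1(u)\cdots y_t(v)\,x_t(u). \tag{3}$$
Then its local average $\Gamma w(v)=\mathrm E_\pi[\,w(u,v)\mid v\,]$ belongs to $\mathcal S$.

We call the members of $\mathcal S$ *smooth*. All these fields take values in the contractions. As families of fields, both $\mathcal A$ and $\mathcal S$ contain $1$ and are closed under products and adjoints.

A *statistic* is the real or imaginary part of

$$\tau\big(w(u,v)\,z(v)\big)\qquad\text{or}\qquad\tau\big(w(v,u)\,z(u)\big),$$

where $w$ is a word and $z\in\mathcal A$. It is defined on all pairs and takes values in $[-1,1]$. The first five terms of (1) have this form. So does the crossing term once $y$ is replaced by a smooth field.

### 3.2 The Statistics Separate Near Pairs from Far Pairs

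**Lemma 4** *There are a finite list of statistics and $\eta\in(0,1)$, depending only on $p,c,r$, with the following property. For every instance and every distribution $\pi^-$ on its far pairs, some statistic $s$ in the list satisfies*

$$|\mathrm E_{\pi^-}s-\mathrm E_\pi s|\ge\eta .$$

The proof takes conditional expectations in an ultraproduct, as in the approach to regularity of Elek and Szegedy [8]. We use the following standard facts [7, 15].

- The tracial ultraproduct of finite von Neumann algebras is a finite von Neumann algebra. Its elements are represented by bounded sequences, and its trace is the limit of the traces.
- The $L_2$ projection onto a von Neumann subalgebra $\mathsf C$ restricts to a conditional expectation $E_{\mathsf C}$.
- The associated $L_q$ spaces satisfy Hölder duality and the Riesz–Thorin theorem.

*Proof:* Enumerate the statistics. If the lemma fails, then for each $j$ there are an instance and a far distribution $\pi_j^-$ whose first $j$ statistics have means within $1/j$ of their means under $\pi_j$.

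Consider the algebra of matrix-valued functions on pairs, with $\tau$ averaged over $(\pi_j+\pi_j^-)/2$. Let $(\mathsf N,\operatorname{tr})$ be the ultraproduct of these algebras. Let $\sigma\in\mathsf N$ be the central element equal to $1$ on near pairs and $-1$ on far pairs. Put

$$\operatorname{tr}_\pm(z)=\operatorname{tr}((1\pm\sigma)z),$$

and write $\|\cdot\|_{q,\pm}$ for the $L_q$ norms on the two corresponding summands of $\mathsf N$. Let $x,y\in\mathsf N$ be represented by $f(u)$ and $f(v)$. Approximating $|t|^p$ uniformly by polynomials on $[-2,2]$ gives

$$\|x-y\|_{p,+}\le r,\qquad\|x-y\|_{p,-}\ge cr. \tag{4}$$

**Two orthogonality relations.** Let $\mathsf U$ and $\mathsf U_0$ be the von Neumann algebras generated by $\mathcal A$ and $\mathcal S$ evaluated at $u$. Define $\mathsf V$ and $\mathsf V_0$ likewise at $v$. With $\vee$ denoting the generated algebra, set

$$\mathsf N_1=\mathsf U\vee\mathsf V_0,\qquad\mathsf N_2=\mathsf U_0\vee\mathsf V,\qquad\mathsf N_0=\mathsf U_0\vee\mathsf V_0 .$$

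The words (3) span a dense subspace of $L_2(\mathsf N_1)$, and the fields $z(v)$ with $z\in\mathcal A$ span a dense subspace of $L_2(\mathsf V)$. Every statistic has the same limiting mean on near and far pairs. Hence $\operatorname{tr}(\sigma az)=0$, that is,

$$\operatorname{tr}_+(az)=\operatorname{tr}_-(az)=\operatorname{tr}(az)\qquad(a\in\mathsf N_1,\ z\in\mathsf V). \tag{5}$$

By the definition of $\Gamma$, we have $\operatorname{tr}_+(wz)=\operatorname{tr}_+((\Gamma w)z)$ for every word $w$ and every $z\in\mathsf V$. Since $\Gamma w\in\mathsf V_0$, (5) gives

$$\operatorname{tr}_\pm(az)=0\qquad(a\in\mathsf N_1,\ z\in\mathsf V,\ z\perp\mathsf V_0). \tag{6}$$

The distributions $\pi_j$ are symmetric, so (5) and (6) also hold with $\mathsf N_2,\mathsf U,\mathsf U_0$ in place of $\mathsf N_1,\mathsf V,\mathsf V_0$.

**Passing from near pairs to far pairs.** Let $\mathsf C$ be a von Neumann subalgebra of $\mathsf N_1$ or $\mathsf N_2$. The three traces agree on $\mathsf C$. Define $F_{\mathsf C}z=E_{\mathsf C}((1+\sigma)z)$. This is the element of $\mathsf C$ characterized by

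$$\operatorname{tr}((F_{\mathsf C}z)a)=\operatorname{tr}_+(za)\qquad(a\in\mathsf C).$$

Thus $F_{\mathsf C}$ is the $\operatorname{tr}_+$-orthogonal projection onto $L_2(\mathsf C)$. Hölder duality gives

$$\|F_{\mathsf C}z\|_{q,-}\le\|z\|_{q,+}\qquad(1\le q\le\infty). \tag{7}$$

Let $x_0=E_{\mathsf U_0}x$ and $y_0=E_{\mathsf V_0}y$. By (6) and its symmetric version,

$$F_{\mathsf N_1}(x-y)=x-y_0,\qquad F_{\mathsf N_2}(x-y)=x_0-y,\qquad F_{\mathsf N_0}(x-y)=x_0-y_0 .$$

The identity $x-y=(x-y_0)+(x_0-y)-(x_0-y_0)$ and (7) now imply

$$\|x-y\|_{p,-}\le3\|x-y\|_{p,+}. \tag{8}$$

**Interpolation.** Consider

$$T=F_{\mathsf N_0}+(F_{\mathsf U}-F_{\mathsf U_0})+(F_{\mathsf V}-F_{\mathsf V_0}).$$

By (5), (6) and their symmetric versions, the spaces

$$L_2(\mathsf N_0),\qquad L_2(\mathsf U)\ominus L_2(\mathsf U_0),\qquad L_2(\mathsf V)\ominus L_2(\mathsf V_0)$$

are mutually orthogonal under both $\operatorname{tr}_+$ and $\operatorname{tr}_-$, and the two inner products agree on their sum. The map $T$ is the $\operatorname{tr}_+$-orthogonal projection onto this sum, which contains $x-y$.

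Therefore $T$ fixes $x-y$. As a map from $L_q(\operatorname{tr}_+)$ to $L_q(\operatorname{tr}_-)$, it has norm at most $1$ for $q=2$, and at most $5$ for $q=1,\infty$ by (7). The Riesz–Thorin theorem yields

$$\|x-y\|_{p,-}\le5^{|1-2/p|}\|x-y\|_{p,+}. \tag{9}$$

Since $c>\kappa_p$, (8) and (9) contradict (4). □

### 3.3 Estimating the Statistics by Inner Products

Let $Pg(v)=\mathrm E_\pi[g(u)\mid v]$. This operator is self-adjoint on $L_2(\mu)$. Put

$$q=\frac2{1+\beta},\qquad q'=\frac2{1-\beta}.$$

Call an instance *hypercontractive* if $\|Pg\|_{L_{q'}(\mu)}\le2\|g\|_{L_q(\mu)}$ for all scalar functions $g$.

**Lemma 5** *Fix a statistic $s$ and $\delta\in(0,1)$. In every hypercontractive instance on at most $n$ points, there are a set $V'$ with $\mu(V')\ge1-\delta$ and real vectors $a(u),b(v)$ of Euclidean norm at most $\exp((\log\log n)^{O(1)})$ such that*

$$|s(u,v)-\langle a(u),b(v)\rangle|\le\delta\qquad\text{for all }u,v\in V'.$$

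*The implied constants depend only on $s,\delta,\beta$.*

Step 1 below uses the connection between expansion, hypercontractivity and the number of large eigenvalues [3, 5]. Its dimension count is of the type in [6].

*Proof:* Call a field *$N$-simple* if it is a sum of at most $N$ terms $\psi(v)G$, where $\psi$ is a scalar function with $|\psi|\le1$ and $G$ is a fixed contraction. Its values then have operator norm at most $N$. Say that a field $y$ has *rate $J$* if, for every $K\ge2$, some $K^J$-simple field $y'$ satisfies

$$\mathrm E_\mu\|y(v)-y'(v)\|_2\le1/K .$$

**Step 1: for every field $X$ of contractions, $PX$ has rate $J_0=O(\log\log n)$.**

Let $\gamma=q'/q>1$. For $e\ge q$, Jensen's inequality gives $|Pg|^{e/q}\le P|g|^{e/q}$. Therefore

$$\|Pg\|_{L_{\gamma e}}\le2^{q/e}\|g\|_{L_e}.$$

Choose $i=O(\log\log n)$ with $e=2\gamma^i\ge\log_2n$. Iterating the last inequality gives $\|P^ig\|_{L_e}\le C_\beta\|g\|_{L_2}$.

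Let $\phi_1,\dots,\phi_m$ be the orthonormal eigenfunctions of $P$ whose eigenvalues satisfy $|\lambda_j|\ge1/(2K)$. Every $g$ in their span satisfies

$$\|g\|_{L_e}\le M\|g\|_{L_2},\qquad M=C_\beta(2K)^i .$$

Put $\omega(v)=\sum_j\phi_j(v)^2$. Taking $g=\sum_j\phi_j(v)\phi_j$ gives $\mu(v)^{1/e}\omega(v)\le M\omega(v)^{1/2}$. Hence

$$\omega(v)\le M^2\mu(v)^{-2/e},\qquad m=\sum_v\mu(v)\omega(v)\le M^2n^{2/e}\le4M^2 .$$

The matrices $G_j=\mathrm E_\mu[\phi_jX]$ are contractions. The field $\sum_j\lambda_j\phi_jG_j$ approximates $PX$ with mean error at most $1/(2K)$.

Replace this field by zero wherever $\mu(v)<1/(2Kn)$. This adds at most $1/(2K)$ to the mean error. At the remaining points, $\phi_j(v)^2\le8KM^2$. Splitting each term into equal parts shows that the field is $K^{O(\log\log n)}$-simple.

**Step 2: expanding a word.**

Suppose that the smooth fields $y_1,\dots,y_t$ in (3) have rate $J\ge1$. We replace them from left to right, with increasing precision. Having chosen $N_1,\dots,N_{j-1}$, set

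$$K_j=tKN_1\cdots N_{j-1},\qquad N_j=K_j^J,$$

and choose an $N_j$-simple field $y_j'$ with mean error at most $1/K_j$.

Let $w'$ be the resulting word. Telescoping gives, for *all* $u,v$,

$$\|w(u,v)-w'(u,v)\|_2\le\operatorname{err}(v):=\sum_{j=1}^tN_1\cdots N_{j-1}\|y_j(v)-y'_j(v)\|_2, \tag{10}$$

and $\mathrm E_\mu\operatorname{err}\le1/K$. Multiplying out,

$$w'(u,v)=\sum_{\alpha=1}^N\psi_\alpha(v)X_\alpha(u),\qquad N\le K^{O_t(J^t)}, \tag{11}$$

where $|\psi_\alpha|\le1$ and each $X_\alpha$ is a field of contractions. For $t=0$, take $w'=w$.

**Step 3: every fixed smooth expression has rate $(\log\log n)^{O(1)}$.**

We use induction on its construction. By (10) and (11), $\Gamma w$ is within mean error $1/K$ of $\sum_\alpha\psi_\alpha PX_\alpha$. Use Step 1 to approximate each $PX_\alpha$ with error $1/(KN)$. The result is $N(KN)^{J_0}$-simple, and the total error is at most $2/K$. Thus $\Gamma w$ has rate $O_t(J_0J^t)$, which completes the induction.

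**Step 4: the statistic.**

Apply Step 2 with $K=2/\delta^2$, and let $V'=\{v:\operatorname{err}(v)\le\delta\}$. Markov's inequality gives $\mu(V')\ge1-\delta$. For $v\in V'$, the number $\tau(w(u,v)z(v))$ is within $\delta$ of

$$\sum_{\alpha=1}^N\tau\big(X_\alpha(u)\cdot\psi_\alpha(v)z(v)\big).$$

Its real and imaginary parts are inner products of a vector depending only on $u$ with one depending only on $v$. Both vectors have norm at most $\sqrt N\le\exp((\log\log n)^{O(1)})$. The other type of statistic is symmetric. □

### 3.4 Using Random Projections

A *test* consists of a set $S$ of points and two vectors $a(v),b(v)$ for each $v\in S$. It *accepts* $(u,v)$ if $u,v\in S$ and either $\langle a(u),b(v)\rangle\le0$ or $\langle a(v),b(u)\rangle\le0$. We require that it accept no far pair, and that the vectors of each point take $O(n^{\beta/2})$ bits.

**Lemma 6** *There is $\eta_0>0$, depending only on $p,c,r$, such that every hypercontractive instance on at most $n$ points has a test accepting a set of $\pi$-measure at least $\eta_0$.*

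*Proof:* If there is no far pair, accept everything. Otherwise, Lemma 4 and the minimax theorem give a convex combination $\ell$ of the listed statistics and their negatives such that

$$\ell(u,v)\ge\bar\ell+\eta\quad\text{on every far pair},\qquad\text{where }\bar\ell=\mathrm E_\pi\ell .$$

Since $|\ell|\le1$, Markov's inequality applied to $1+\ell$ gives

$$\pi\{\ell\le\bar\ell+\eta/2\}\ge\eta/5 .$$

Apply Lemma 5 to each listed statistic and concatenate the suitably weighted vectors. One further coordinate handles the constant term. On a set $S$ with $\mu(S)\ge1-\eta/20$, this approximates $\ell-\bar\ell-3\eta/4$ within $\eta/20$ by inner products of vectors of norm at most $R=\exp((\log\log n)^{O(1)})$.

A normal random projection to $O(R^4\eta^{-2}\log n)$ dimensions preserves all these inner products within $\eta/20$, with positive probability [10]. Rounding each coordinate to $O(\log n)$ bits costs at most another $\eta/20$.

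The total error is less than $\eta/4$. So no far pair is accepted, and every pair in $S\times S$ with $\ell\le\bar\ell+\eta/2$ is accepted. These pairs have measure at least $\eta/5-2\eta/20=\eta/10$. □

### 3.5 Removing the Hypercontractivity Assumption

We make an arbitrary graph hypercontractive by reweighting it with an extremal function. This is a version of the classical ground-state transform.

**Lemma 7** *Let $\pi$ be any symmetric distribution on near pairs, and let $\nu$ be any distribution on points. There is a test, with point set $S$ and set $F$ of accepted near pairs, such that $\pi(F)>0$ and*

$$\nu(S)\le\Lambda\,\pi(F),\qquad\Lambda=18\,\eta_0^{-2}(3n)^{2\beta}.$$

*Proof:* Let $\xi$ be the average of $\nu$, the marginal of $\pi$, and the uniform distribution. Choose $\varphi\ge0$ to maximize

$$\mathcal Q(\varphi)=\sum_{u,v}\pi(u,v)\varphi(u)\varphi(v)\qquad\text{subject to }\|\varphi\|_{L_q(\xi)}=1 .$$

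The maximum $Q$ is at least $1$, since $\varphi=1$ is feasible. Wherever $\varphi(v)>0$, the Lagrange condition reads

$$\sum_u\pi(u,v)\varphi(u)=Q\,\xi(v)\varphi(v)^{q-1}.$$

Thus $\pi'(u,v)=\pi(u,v)\varphi(u)\varphi(v)/Q$ is a symmetric distribution with marginal $\mu'=\varphi^q\xi$. For $g\ge0$, maximality gives

$$\mathrm E_{\pi'}\,g(u)g(v)=\mathcal Q(\varphi g)/Q\le\|g\|^2_{L_q(\mu')}.$$

If $g_1,g_2$ have unit norm in $L_q(\mu')$, taking $g=|g_1|+|g_2|$ gives $|\mathrm E_{\pi'}\,g_1(u)g_2(v)|\le2$. By duality, $\pi'$ defines a hypercontractive instance on the support of $\varphi$.

Let $F'$ be the near pairs accepted by the test of Lemma 6 for $\pi'$. Then

$$\sum_{F'}\pi(u,v)\varphi(u)\varphi(v)\ge\eta_0 .$$

Since $\xi\ge1/(3n)$, we have $\varphi\le(3n)^{1/q}$, and so

$$A:=\mathrm E_\xi\varphi^2\le(3n)^{(2-q)/q}=(3n)^\beta .$$

Also $\mathrm E_\pi\max\{\varphi(u),\varphi(v)\}^2\le6A$. Put $S_t=\{\varphi^2>t\}$. By Cauchy–Schwarz,

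$$\int_0^\infty\pi\big(F'\cap(S_t\times S_t)\big)\,dt=\sum_{F'}\pi(u,v)\min\{\varphi(u),\varphi(v)\}^2\ge\frac{\eta_0^2}{6A}.$$

On the other hand, $\int_0^\infty\nu(S_t)\,dt\le3A$. Restricting the test to a suitable $S_t$ proves the lemma. □

### 3.6 Combining the Tests

*Proof of Lemma 3:* Keep one test for each of the finitely many possible pairs $(S,F)$. Consider the linear program that assigns nonnegative weights to these tests so that every unordered near pair is accepted with total weight at least $1$. Its objective is to minimize the largest total weight of the tests containing a single point.

The dual program maximizes $Y$ over distributions $\pi,\nu$, subject to $Y\pi(F)\le\nu(S)$ for every test. By Lemma 7, the optimum is at most $\Lambda$.

Select each test independently, with probability $3\ln n$ times its weight, capped at $1$. A given near pair is missed with probability at most $n^{-3}$. By the Chernoff and union bounds, some outcome accepts every near pair and places each point in only $O(\Lambda\log n)$ tests.

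The label of a point lists these tests in sorted order, together with its two vectors for each. It has $O(n^{2\beta}\log n\cdot n^{\beta/2})=O(n^{3\beta})$ bits. The decoder merges the two lists and accepts if some common test accepts. □

This completes the proof of Theorem 1.

## 4 Lower Bounds

The crossing term can carry an independent bit for a constant fraction of all pairs. We encode these bits in commutation relations. Related relations were used by Regev and Vidick [16] to rule out dimension reduction in the trace norm.

*Proof of Theorem 2:* Split the $n$ indices into two nearly equal sides, and let $H$ be any bipartite graph between them. Let $Z$ and $X$ be the $m\times m$ clock and shift matrices, so that $Z^m=X^m=1$ and $ZX=e^{2\pi i/m}XZ$. On $(\mathbb C^m)^{\otimes n}$, let $Z_u,X_u$ act on factor $u$. For left indices $u$ and right indices $v$, put

$$U_u=Z_u,\qquad V_v=Z_v\prod_{u:\,uv\in H}X_u .$$

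If $uv\notin H$, then $U_u$ and $V_v$ act on disjoint factors. If $uv\in H$, then $U_uV_v=e^{2\pi i/m}V_vU_u$.

For the first bound, take $m=2$ and use $U_u,V_v$ as the data.

- If $uv\in H$, then $(U_u-V_v)^2=2$, so $\|U_u-V_v\|_p=\sqrt2$.
- If $uv\notin H$, then half the singular values are $0$ and half are $2$, so the norm is $2^{1-1/p}$.

The larger of these exceeds the smaller by the factor $2^{|1/2-1/p|}$.

For the second bound, define the projections

$$A_u=\frac1m\sum_{j=0}^{m-1}U_u^j,\qquad B_v=\frac1m\sum_{j=0}^{m-1}V_v^j,$$

each of normalized trace $1/m$. Use $1-2A_u$ and $2B_v$ as the data. Their difference is $1-2(A_u+B_v)$.

- If $uv\in H$, then $A_uV_v^jA_u=0$ for $0<j<m$, so $A_uB_vA_u=A_u/m$. Hence $\|A_u+B_v\|_\infty\le1+\|A_uB_v\|_\infty=1+m^{-1/2}$, and the distance is at most $1+2m^{-1/2}$.
- If $uv\notin H$, then the difference equals $-3$ on the range of $A_uB_v$, a projection of normalized trace $m^{-2}$. The distance is at least $3m^{-2/p}$.

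Normalizing the trace scales all distances equally. In both constructions, the normalized distances take finitely many nonzero values that depend only on $p$ and $m$, so $\Phi=O(1)$.

A structure with the stated distortion therefore determines $H$. There are $2^{\lfloor n^2/4\rfloor}$ choices of $H$. □

## 5 Discussions

### 5.1 Locating the Threshold

Let $c_p^*$ be the infimum of the distortions at which $n^{o(1)}$-bit labels exist. Theorems 1 and 2 give

$$(\sqrt2)^{|1-2/p|}\le c_p^*\le\min\{3,5^{|1-2/p|}\},\qquad\lim_{p\to\infty}c_p^*=3 .$$

Thus $\log c_p^*=\Theta(|1-2/p|)$ over the whole range of $p$. For the distance in (1), the threshold lies between $2^{1/4}$ and $\sqrt5$.

For the trace distance between quantum states, it lies between $\sqrt2$ and $3$. The lower bound applies because $1+U_u$ and $1+V_v$, with $m=2$, are positive semidefinite and have equal traces.

### 5.2 Limitations and Open Problems

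Lemma 4 is proved by compactness, so we obtain no explicit rate for the $o(1)$ exponent. We also make no claim about encoding time. It would be interesting to know whether polylogarithmic labels suffice above the threshold.

We have not determined $c_p^*$ for any fixed $p\neq2$, nor whether the total storage jumps directly from quadratic to almost linear. Finally, the matrices in Section 4 have size exponential in $n$, and we do not know whether polynomial size is enough for a quadratic lower bound.

## 6 Conclusion

The expansion of a higher-order distance into margins and inner products fails for matrices, and at high accuracy no data structure can avoid quadratic storage. The cost of this failure is nevertheless bounded. For every finite $p$, inner products built from local averages recover all Schatten-$p$ distances within a factor $3+\epsilon$, using $n^{o(1)}$ bits per matrix. No constant smaller than $3$ suffices for all $p$.

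## A Proof of Lemma 6

We first split the spectrum into windows, then rescale each window, and finally project. Choose a large integer $L$ and a large $Q\ge16$ such that $Q^p$ is an integer.

**Splitting the spectrum.** For each residue $s$ modulo $L$, delete the eigenvalues whose absolute values lie in $(Q^j,Q^{j+1}]$ with $j\equiv s$. The remaining absolute values fall into windows $W=(a_W,b_W]$, where $b_W=Q^{L-1}a_W$ and the next window starts at $Qb_W$. Let $x_W$ be the spectral part of $x$ in $W$.

Fix two data points $x,y$ and a residue $s$. Put

$$z_W=x_W-y_W,\qquad z=\sum_Wz_W,\qquad m_W=\|x_W\|_{S_p}^p+\|y_W\|_{S_p}^p .$$

Then $\sum_Wm_W\le2$, $\sum_W\|z_W\|_{S_p}^p\le2^p$ and $\operatorname{rank}z_W\le m_W/a_W^p$.

The windows below $W$ contribute to $z$ a matrix of operator norm at most $2a_W/Q$. Those above $W$ contribute a matrix of rank at most

$$\rho_W=\sum_{W'>W}m_{W'}/a_{W'}^p .$$

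Let $N_z(t)$ count the singular values of $z$ exceeding $t$, and let $\theta=2/\sqrt Q$. For $t\in I_W=(a_W/\sqrt Q,\ b_W\sqrt Q\,]$, Weyl's inequalities give

$$N_{z_W}((1+\theta)t)-\rho_W\le N_z(t)\le N_{z_W}((1-\theta)t)+\rho_W. \tag{12}$$

The intervals $I_W$ partition $(0,\infty)$, and $\|z\|_{S_p}^p=\int_0^\infty N_z(t)\,pt^{p-1}dt$. Integrate (12) against $pt^{p-1}$ and sum over $W$. By a geometric series, the rank terms contribute at most

$$\sum_W\rho_W(b_W\sqrt Q)^p\le4Q^{-p/2}.$$

The functions $N_{z_W}((1\pm\theta)t)$ vanish to the right of $I_W$, because $\|z_W\|_\infty\le2b_W$. Extending their integrals from $I_W$ down to zero adds at most $m_WQ^{-p/2}$ each. Consequently,

$$\Big|\,\|z\|_{S_p}^p-\sum_W\|z_W\|_{S_p}^p\Big|=O_p(Q^{-1/2}).$$

Each nonzero eigenvalue is deleted for exactly one residue. So the average of $\|x-y-z\|_{S_p}^p$ over $s$ is at most $2^p/L$. By Minkowski's inequality, for $L$ and $Q$ large enough in terms of $p$ and $\eta$,

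$$\Big|\Big(\frac1L\sum_s\sum_W\|x_W-y_W\|_{S_p}^p\Big)^{1/p}-\|x-y\|_{S_p}\Big|\le\frac\eta2. \tag{13}$$

**Rescaling.** Only finitely many windows meet the spectra of the data. Choose an integer $M\ge n$ such that $Mb_W^p$ is an integer for all of them. Let $X_v$ be the block-diagonal matrix containing $Mb_W^p$ copies of $(x_v)_W/b_W$, for every residue and every such window. Then $X_v$ is a Hermitian contraction of rank at most $\rho=LMQ^{Lp}$, and

$$\|X_u-X_v\|_{S_p}^p=M\sum_s\sum_W\|(x_u)_W-(x_v)_W\|_{S_p}^p. \tag{14}$$

**Projecting.** A normalized normal random matrix with $O((m+\log(1/\delta))/\zeta^2)$ rows preserves all lengths in a given $m$-dimensional subspace within $1\pm\zeta$, with probability $1-\delta$ (see [17]). Hence, for an integer $C=C(\zeta)$, some $G$ with $k=C\rho$ rows does so on all the subspaces $\operatorname{range}X_u+\operatorname{range}X_v$.

The nonzero singular values of $GX_vG^*$ and $G(X_u-X_v)G^*$ are then within factors $(1\pm\zeta)^2$ of those of $X_v$ and $X_u-X_v$. Take

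$$f(v)=\tfrac12\,GX_vG^*,\qquad\lambda=\tfrac12\Big(\frac{LM}{k}\Big)^{1/p}=\tfrac12\,C^{-1/p}Q^{-L}.$$

For sufficiently small $\zeta=\zeta(\eta)$, each $f(v)$ is a contraction, and (13) and (14) give the required estimate. The number $\lambda$ depends only on $p$ and $\eta$. □
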